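# DETECTING A FEW HIDDEN FORMS OF ANY DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $h=f(q_1,\ldots,q_m)$, where $f$ is real-analytic on $\mathbb R^m$ and the $q_i$ are polynomials of degree at most $e$ in $n$ variables. Only $h$ is known. We prove that the derivatives of $h$ of order at most $e$, sampled on an affine subspace with $me+1$ random directions, span a space of $O_e(m^{e^2})$ forms of which a translate of $h$ is a function. No genericity is required of $f$ or of the $q_i$. These forms, together with their derivatives along a bounded number of further random directions, generate $m$ polynomials that can replace the $q_i$. For fixed $m$ and $e$ and polynomial $f$, we obtain a randomized algorithm that decides from evaluations of $h$ whether such a formulation exists, and finds one. It runs in time polynomial in $n$, the degree of $f$ and the bit size of the values. For $e=2$ and fixed $m$, a black-box polynomial of this kind can then be minimized on the unit sphere, to prescribed accuracy, in randomized polynomial time. Finally, in fixed degree, the least possible $m$ is polynomially equivalent to a rank of the derivative of order $e+1$.

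## 1. Introduction

Many objective functions in high dimension depend on their argument through only a few quantities. For example:

- a misfit between a few quadratic measurements and their targets is a function of a few quadratic forms;
- a generalized Waring decomposition writes a polynomial as a sum of a few powers of low-degree forms;
- nonlinear dimension reduction seeks a few polynomial features that explain the output of a model.

In each case

$$h(\mathbf x)=f(q_1(\mathbf x),\ldots,q_m(\mathbf x)),\qquad \mathbf x\in\mathbb R^n,\quad \deg q_i\le e, \tag{1.1}$$

with $m\ll n$. This structure matters for the problem

$$h^*=\min\{h(\mathbf x):\ \mathbf x\in\mathbb S^{n-1}\}. \tag{1.2}$$

For $e=1$, Lasserre [16] reduces (1.2) to a problem on the unit ball of $\mathbb R^m$. For $e=2$, fixed $m$ and polynomial $f$, the algorithm of Grigoriev and Pasechnik [15] applies. Both methods need the formulation (1.1) as input.

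When that formulation is hidden and $e=1$, it is easy to reveal. Every gradient of $h$ is a combination of the unknown linear forms, so it suffices to sample gradients; see [16, §2.6] and Carlini [8]. This argument fails for $e\ge2$. The gradients of $\|\mathbf x\|^4$ span all linear forms and its Hessians span all quadratic forms, although $m=1$. Moreover the $q_i$ need not be unique or algebraically independent, and (1.1) may involve heavy cancellation.

The results we know for $e\ge2$ are of three kinds. The case $m=1$ with polynomial $f$ is well understood; see Chèze [9]. For $m>1$, methods based on differentiation work under genericity or nondegeneracy hypotheses: see Faugère and Perret [11] and Zhao, Feng and Gao [20] for polynomial maps, and Garg, Kayal and Saha [12] for sums of powers. Over finite fields, Bhattacharyya [3] and Bhattacharyya and Bhowmick [4] treat all inputs, but for a fixed degree $d$ of $h$, in time polynomial in $n^{d+1}$. In numerical practice the features are sought by nonconvex optimization, as in Bigoni et al. [5].

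**Contribution.** We show that sampling derivatives works for every $e$, provided that all sample points lie in one random affine subspace of small dimension.

- Let $f$ be real-analytic on $\mathbb R^m$. The derivatives of $h$ of orders $1,\ldots,e$ on a random slice with $me+1$ directions span a space of dimension $O_e(m^{e^2})$. After a translation, $h$ is a function of these forms on all of $\mathbb R^n$ (Theorem 2.5). The bound depends neither on $n$ nor on $f$, and only linear algebra is needed to find the forms.

- After differentiation along a number of random directions that depends only on $m$ and $e$, they generate an algebra containing $m$ polynomials that give (1.1), with the same $f$ (Theorem 2.7).

- For fixed $m$ and $e$, the existence of a formulation (1.1) with $f$ a polynomial of degree at most $D$ can be decided from evaluations of a rational polynomial $h$, and a formulation can be found. The algorithm is randomized, and its time is polynomial in $n$, $D$ and the bit size of the values (Theorem 3.4). Note that $h$ itself may have exponentially many coefficients. For $e=2$ this leads to a polynomial-time solution of (1.2) to prescribed accuracy (Corollary 3.5).

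- For a polynomial of degree $d$, the least $m$ in (1.1) with polynomial $f$ lies between $\beta/e$ and $e\binom{\beta+d}{d-1}$. Here $\beta$ is a rank of the derivative of order $e+1$, equal to the rank of the Hessian when $e=1$ (Theorem 3.1).

The proof starts from the fact that (1.1) forces $h$ to satisfy a partial differential equation of order $e+1$ that does not involve $f$. Along a generic slice, such an equation can be solved for the derivative of order $e+1$ in an arbitrary direction. As in the Cauchy–Kovalevskaya recursion, all higher derivatives then become polynomials in those of order at most $e$.

Two ideas are borrowed. Perturbing an equation of minimal degree, so as to solve for a top-degree component, is the device behind Draisma's theorem [10]; see also [6]. We apply it to one Taylor coefficient of a function and then propagate. The proof of Theorem 2.7 also uses regularization in the manner of Green and Tao [14] and Ananyan and Hochster [1], which underlies [3, 4] as well. For comparison with Theorem 3.1, the case $e=d-1$ goes back to Schmidt [19], and Moshkovitz and Woodruff [17] obtain polynomial bounds for related ranks over finite fields under different hypotheses.

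## 2. Main

### 2.1. Notation, definitions and preliminaries

Let $m,e\ge1$ and $[m]=\{1,\ldots,m\}$. A *form* is a homogeneous polynomial. For a set $S$ of polynomials, $\mathbb R[S]$ is the algebra generated by $S$ and the constants. The derivative in the direction $\mathbf w$ is written $\partial_{\mathbf w}$. The $j$-th *Taylor form* of $h$ at $\mathbf x$ is

$$T_jh(\mathbf x):\quad \mathbf w\mapsto \frac1{j!}\,\partial_{\mathbf w}^jh(\mathbf x).$$

A *slice* is a pair $(\mathbf a,\mathbf U)\in\mathbb R^n\times\mathbb R^{n\times k}$. We allow $k>n$. Its *sampled space* is $V=V_1\oplus\cdots\oplus V_e$, where

$$V_j:=\operatorname{Span}\{T_jh(\mathbf a+\mathbf U\mathbf s):\ \mathbf s\in\mathbb R^k\}.$$

Only the base point is confined to the slice. The members of $V_j$ are forms in all $n$ variables $\mathbf w$.

**Assumption 2.1.** *The function $h$ has the form (1.1), with $f$ real-analytic on $\mathbb R^m$ and with real polynomials $q_1,\ldots,q_m$ of degree at most $e$.*

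Under this assumption, composing Taylor series gives, for $j\ge1$,

$$T_jh(\mathbf x)=\sum_{p=1}^{j}\frac1{p!}\sum_{\substack{i_1,\ldots,i_p\in[m]\\ l_1,\ldots,l_p\in[e]\\ l_1+\cdots+l_p=j}}(\partial_{i_1}\cdots\partial_{i_p}f)(q(\mathbf x))\ \prod_{\mu=1}^pT_{l_\mu}q_{i_\mu}(\mathbf x). \tag{2.1}$$

Let $\mathcal H$ be the space of real forms of degree $e+1$ in $\mathbf t=(t_1,\ldots,t_k)$. A form is *singular* if its gradient has a nonzero complex zero. The discriminant is a nonzero polynomial on $\mathcal H$, of degree $ke^{k-1}$, that vanishes on all singular forms [13, Chapter 13]. Define $c(\mathbf x,\mathbf U)\in\mathcal H$ by

$$c(\mathbf x,\mathbf U)(\mathbf t):=T_{e+1}h(\mathbf x)(\mathbf U\mathbf t).$$

### 2.2. Two consequences of the chain rule

**Lemma 2.2.** *Under Assumption 2.1, the sampled space of every slice satisfies*

$$\dim V\ \le\ \big((m+1)^e-1\big)\binom{k+e(e-1)}{k}. \tag{2.2}$$

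*Proof.* Fix $j\le e$. The number of terms in (2.1) is $\sum_p\binom{j-1}{p-1}m^p=m(m+1)^{j-1}$. Put $\mathbf x=\mathbf a+\mathbf U\mathbf s$. Each product of Taylor forms in (2.1) is then a polynomial in $\mathbf s$, with forms in $\mathbf w$ as coefficients. Its degree in $\mathbf s$ is at most $pe-j\le e(e-1)$. Its values therefore lie in a space of dimension at most $\binom{k+e(e-1)}k$. The derivatives of $f$ are scalar factors and do not enlarge this space. Summing over the terms and over $j$ gives (2.2). □

**Lemma 2.3.** *Let Assumption 2.1 hold and let $k>me$. Then $c(\mathbf x,\mathbf U)$ is singular for all $(\mathbf x,\mathbf U)$.*

*Proof.* For $j=e+1$, every term of (2.1) has $p\ge2$. Thus $c(\mathbf x,\mathbf U)$ lies in the square of the ideal generated by the $me$ forms $\mathbf t\mapsto T_lq_i(\mathbf x)(\mathbf U\mathbf t)$. Since $k>me$, these forms have a common nonzero complex zero, and the gradient of $c(\mathbf x,\mathbf U)$ vanishes there. □

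### 2.3. From one equation to all derivatives

The next statement is the key step. It does not use Assumption 2.1.

**Proposition 2.4.** *Let $h$ be real-analytic on $\mathbb R^n$. Suppose that a nonzero polynomial on $\mathcal H$ of degree $\delta$ vanishes at $c(\mathbf x,\mathbf U)$ for all $(\mathbf x,\mathbf U)$. Then there is a real-analytic function $\Delta\not\equiv0$ on $\mathbb R^n\times\mathbb R^{n\times k}$ such that every slice with $\Delta(\mathbf a,\mathbf U)\ne0$ satisfies*

$$T_jh(\mathbf a)\in\mathbb R[V]\qquad\text{for all }j\ge0. \tag{2.3}$$

*If $h$ is a polynomial of degree at most $d$, then $\Delta$ is a polynomial of degree at most $\delta d$.*

*Proof.* Put $r=e+1$. Among the nonzero polynomials that vanish at all $c(\mathbf x,\mathbf U)$, choose $\Phi$ of least degree. It is not constant. By minimality, its differential $d\Phi$ does not vanish at all $c(\mathbf x,\mathbf U)$. The powers $(\mathbf b\cdot\mathbf t)^r$ span $\mathcal H$. Hence we can fix $\mathbf b\in\mathbb R^k$ such that

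$$\Delta(\mathbf x,\mathbf U):=\frac1{r!}\,d\Phi_{c(\mathbf x,\mathbf U)}\big[(\mathbf b\cdot\mathbf t)^r\big]$$

is not identically zero. If $\deg h\le d$, the coefficients of $c$ have total degree at most $d$ in $(\mathbf x,\mathbf U)$, which gives the degree bound.

Fix $\mathbf U$. For $\alpha\in\mathbb N^k$, let $\partial^\alpha$ denote the corresponding derivative in $\mathbf x$ along the columns of $\mathbf U$, and set

$$G_{\alpha,i}(\mathbf x,\mathbf w):=\partial^\alpha\partial_{\mathbf w}^ih(\mathbf x).$$

This is a form of degree $i$ in $\mathbf w$. By the multinomial formula,

$$c(\mathbf x,\mathbf U+\mathbf w\mathbf b^T)(\mathbf t)=c(\mathbf x,\mathbf U)(\mathbf t)+\sum_{i=1}^r\sum_{|\alpha|=r-i}\frac{\mathbf t^\alpha(\mathbf b\cdot\mathbf t)^i}{\alpha!\,i!}\,G_{\alpha,i}(\mathbf x,\mathbf w).$$

The polynomial $\Phi$ vanishes on the left side for all $\mathbf x$ and $\mathbf w$. Expand $\Phi$ around $c(\mathbf x,\mathbf U)$ and take the part of degree $r$ in $\mathbf w$. Since $G_{0,r}$ already has degree $r$, it enters this part only through the linear term of the expansion. Therefore

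$$\Delta\cdot G_{0,r}=P\big(G_{\alpha,i}:\ 0\le i\le r-1\big)\qquad\text{for all }\mathbf x,\mathbf w, \tag{2.4}$$

where $P$ is a polynomial with constant coefficients. The factor $\Delta$ is itself a polynomial in the $G_{\alpha,0}$.

Let $j\ge r$ and $\gamma\in\mathbb N^k$. Apply to (2.4) the operator $\partial^\gamma\partial_{\mathbf w}^{j-r}$, acting on $\mathbf x$. Each $\partial_{\mathbf w}$ raises the second index of one factor by one, and $\partial^\gamma$ changes only first indices. By Leibniz's rule, $\Delta\cdot G_{\gamma,j}$ is a polynomial in those $G_{\alpha,i}$ for which

$$i<j,\qquad\text{or}\qquad i=j\ \text{ and }\ |\alpha|<|\gamma|. \tag{2.5}$$

Now set $\mathbf x=\mathbf a$, so that $\Delta$ is a nonzero number. The $G_{\alpha,0}(\mathbf a,\cdot)$ are constants. For $1\le i\le e$,

$$G_{\alpha,i}(\mathbf a,\cdot)=i!\,\frac{\partial^{|\alpha|}}{\partial\mathbf s^\alpha}\,T_ih(\mathbf a+\mathbf U\mathbf s)\Big|_{\mathbf s=0}\ \in V_i,$$

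because a map with values in $V_i$ has its derivatives in $V_i$. By (2.5) and lexicographic induction on $(j,|\gamma|)$, every $G_{\gamma,j}(\mathbf a,\cdot)$ lies in $\mathbb R[V]$. The case $\gamma=0$ is (2.3). □

### 2.4. Main result

From now on, $N$ denotes the bound (2.2) for $k=me+1$:

$$N:=\big((m+1)^e-1\big)\binom{me+1+e(e-1)}{e(e-1)}=O_e(m^{e^2}).$$

**Theorem 2.5.** *Let Assumption 2.1 hold and let $k=me+1$. Almost every slice $(\mathbf a,\mathbf U)$ satisfies (2.3). For such a slice, let $v=(v_1,\ldots,v_M)$ be a basis of $V$ consisting of forms. Then $M\le N$, and the following hold.*

*(i) There is a function $g$ such that*

$$h(\mathbf a+\mathbf w)=g(v_1(\mathbf w),\ldots,v_M(\mathbf w))\qquad\text{for all }\mathbf w\in\mathbb R^n.$$

*(ii) If $h$ is a polynomial of degree at most $d$, then $g$ can be taken to be a polynomial of degree at most $d$.*

*(iii) For almost all $\mathbf s_1,\ldots,\mathbf s_N\in\mathbb R^k$, the forms $T_jh(\mathbf a+\mathbf U\mathbf s_i)$, with $j\in[e]$ and $i\in[N]$, span $V$.*

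*Proof.* By Lemma 2.3, Proposition 2.4 applies with the discriminant. The zero set of $\Delta$ has measure zero, so almost every slice satisfies (2.3). Lemma 2.2 gives $M\le N$.

(i) Suppose $v(\mathbf w)=v(\mathbf w')$. By (2.3), the real-analytic functions $\lambda\mapsto h(\mathbf a+\lambda\mathbf w)$ and $\lambda\mapsto h(\mathbf a+\lambda\mathbf w')$ have the same Taylor series at $0$. They therefore agree on $\mathbb R$, and in particular at $\lambda=1$.

(ii) Each form $T_jh(\mathbf a)$ is a linear combination of monomials in $v$ whose degree in $\mathbf w$ is $j$. Sum over $j\le d$.

(iii) Suppose that the samples taken so far do not span $V_j$. Choose a nonzero linear functional on $V_j$ that vanishes on them. Its value on $T_jh(\mathbf a+\mathbf U\mathbf s)$ is a nonzero analytic function of $\mathbf s$. So almost every new sample enlarges the span, which can happen at most $N$ times. □

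**Remark 2.6.** (a) For $e=1$ we have $N=m$, and the procedure is a form of the gradient test of [16]. The example $h=x_1^2+\cdots+x_m^2$ has $\dim V_1\le k+1$. Hence, already for $e=1$, the number of directions must grow linearly with $m$.

(b) The polynomials $\Phi$ and $P$ occur only in the proof. They never have to be computed.

(c) Analyticity cannot be weakened to smoothness. Let $q=\|\mathbf x\|^2$, let $n>k$, and let $f$ be a bump function supported near $0$. Then $h$ vanishes near every slice in a set of positive measure, and these slices have $V=0$.

### 2.5. Recovering exactly $m$ polynomials

Theorem 2.5 may return more than $m$ forms. They nevertheless contain enough information to find a formulation of the original size. Given $\mathbf y_1,\ldots,\mathbf y_K\in\mathbb R^n$, let $V^+$ be the span of the forms $v_i$ and of all their iterated derivatives of positive degree along these vectors. It is spanned by at most $N\binom{K+e}e$ forms.

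**Theorem 2.7.** *There is a computable integer $K=K(m,e)$ with the following property. Let Assumption 2.1 hold, let $k=me+1$, and let the slice $(\mathbf a,\mathbf U)$ satisfy (2.3). Then, for almost all $\mathbf y_1,\ldots,\mathbf y_K$, there are polynomials $\tilde q_1,\ldots,\tilde q_m\in\mathbb R[V^+]$ of degree at most $e$ such that*

$$h(\mathbf a+\mathbf w)=f(\tilde q_1(\mathbf w),\ldots,\tilde q_m(\mathbf w))\qquad\text{for all }\mathbf w\in\mathbb R^n.$$

The proof is given in §5.1.

The polynomials of degree at most $e$ in $\mathbb R[V^+]$ form a space whose dimension is bounded in terms of $m$ and $e$. The search for the hidden polynomials, which initially has $m\binom{n+e}e$ unknowns, is thus reduced to a bounded number of unknowns.

## 3. The polynomial case

For a polynomial $h$, let $\rho_e(h)$ be the least $m$ for which (1.1) holds with a real polynomial $f$.

### 3.1. A rank criterion

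Define

$$\beta_e(h):=\max_{\mathbf x\in\mathbb R^n}\ \operatorname{codim}\{\mathbf w\in\mathbb C^n:\ \nabla_{\mathbf w}\,T_{e+1}h(\mathbf x)(\mathbf w)=0\}.$$

The codimension is the rank of the form $T_{e+1}h(\mathbf x)$ in the sense of Birch [7]. In particular, $\beta_1(h)$ is the largest rank of the Hessian of $h$.

**Theorem 3.1.** *Let $h$ be a real polynomial of degree at most $d$, where $d>e$, and put $\beta=\beta_e(h)$. Then*

$$\frac\beta e\ \le\ \rho_e(h)\ \le\ e\binom{\beta+d}{d-1}.$$

*Proof.* If (1.1) holds, then by (2.1) the gradient of $T_{e+1}h(\mathbf x)$ vanishes on the common zeros of $me$ forms. Hence $\beta\le me$.

For the upper bound, take $k=\beta+1$. If $\mathbf U$ has a kernel, then $c(\mathbf x,\mathbf U)$ is singular. Otherwise $\mathbf U\mathbb C^k$ meets every algebraic cone of codimension at most $\beta$ in a nonzero point, and again $c(\mathbf x,\mathbf U)$ is singular. Proposition 2.4 then gives a slice with $h(\mathbf a+\cdot)\in\mathbb R[V]$. The map $\mathbf s\mapsto T_jh(\mathbf a+\mathbf U\mathbf s)$ is polynomial of degree at most $d-1$. So each $V_j$ has dimension at most $\binom{k+d-1}{d-1}$. □

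**Remark 3.2.** The upper bound is $O_d(\beta^{d-1})$ for $\beta\ge1$, and its exponent cannot be lowered below $d-e$. Take

$$h(\mathbf y,\mathbf z)=\sum_{|\alpha|=d-e}\mathbf y^\alpha p_\alpha(\mathbf z),\qquad \mathbf y\in\mathbb R^s,$$

where the $p_\alpha$ are sums of $L$ $e$-th powers of variables, in disjoint sets of variables. Each $T_{e+1}h$ lies in an ideal generated by $s$ linear forms, so $\beta\le2s$.

Suppose that (1.1) holds with $m<\binom{s+d-e-1}{d-e}$. Choose $m+1$ points $(\mathbf y,0)$ whose vectors $(\mathbf y^\alpha)_\alpha$ are linearly independent. Some nontrivial combination of the forms $T_eh(\mathbf y,0)$ has no terms with $p=1$ in (2.1). Its restriction to the $\mathbf z$-space is a nontrivial combination of the $p_\alpha$, and it lies in the square of an ideal generated by at most $(m+1)m(e-1)$ forms. This is impossible for $e=1$, where the ideal is zero. For $e\ge2$ and large $L$ it is also impossible, since that combination has rank at least $L$.

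The class of polynomials of the form (1.1) need not be closed under limits. Its closure is controlled by a bound that does not depend on the degree.

**Corollary 3.3.** *Let $h$ be a coefficientwise limit of polynomials of bounded degree, each with $\rho_e\le m$. Then $\rho_e(h)\le N$.*

*Proof.* Let $k=me+1$. The vanishing of the discriminant of $c(\mathbf x,\mathbf U)$ passes to the limit. So does the inequality $\dim V\le N$ for each slice, since it expresses the vanishing of minors. Apply Proposition 2.4. □

### 3.2. Detecting the formulation (1.1) from evaluations

We now assume that $h\in\mathbb Q[\mathbf x]$ has degree at most $d$ and is given by a black box that returns its exact value at any integer point. Let $\tau$ bound the bit size of the values returned. Time is measured in bit operations. The integers in our queries have bit length $O_{m,e}(\log(2d))$.

**Theorem 3.4.** *Fix $e$.*

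*(i) There is a randomized algorithm that makes $N(d+1)\binom{n+e}e$ evaluations, runs in time polynomial in $n,d,m,\tau$, and returns a point $\mathbf a$ and rational forms of degree at most $e$. If $h$ satisfies Assumption 2.1, then with probability at least $3/4$ there are at most $N$ forms and $h(\mathbf a+\cdot)$ is a polynomial in them.*

*(ii) Fix $m$ as well, and let $d=eD$. There is a randomized algorithm, running in time polynomial in $n,D,\tau$, that decides whether (1.1) holds with real $q_i$ and a real polynomial $f$ of degree at most $D$. If so, it returns such $f$ and $q_i$, with real algebraic coefficients. On every input its output is correct with probability at least $3/4$.*

The proof is given in §5.2. The factor $\binom{n+e}e$ cannot be avoided: fewer values do not determine $h$, even when $m=1$ and $f$ is the identity.

### 3.3. Hidden quadratics on the sphere

**Corollary 3.5.** *Fix $m$. Let $h$ be given as in §3.2, and suppose that it satisfies Assumption 2.1 with $e=2$. Given a rational $\varepsilon\in(0,1)$, a randomized algorithm finds, with probability at least $3/4$, an algebraic point $\mathbf x\in\mathbb S^{n-1}$ with $h(\mathbf x)\le h^*+\varepsilon$. Its time is polynomial in $n,d,\tau$ and $\log(1/\varepsilon)$.*

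*Proof.* Compute $\mathbf a$ and $v$ by Theorem 3.4(i). A polynomial $g$ as in Theorem 2.5(ii) has at most $\binom{N+d}N$ coefficients. A rational one is obtained from a linear system at random points, as in Step 3 of §5.2.

We use the following result [15, Theorem 1.2]. Let $Q$ consist of $\kappa$ integer polynomials of degree at most two in $n'$ variables, and let $p$ be an integer polynomial of degree $d'$. Then one can decide whether $p\circ Q$ has a real zero, and compute one if it does, in time $(d'n')^{O(\kappa)}$ times a polynomial in the bit size.

For rational $\gamma$, apply this result, after clearing denominators, to

$$\big(g(v(\mathbf x-\mathbf a))-\gamma+x_0^2\big)^2+\big(\|\mathbf x\|^2-1\big)^2 .$$

Here $\kappa\le N+2$, and a zero exists exactly when $h^*\le\gamma$. The coefficients of $g$ and $v$, together with $\mathbf a$, give a bound on $|h^*|$ of polynomial bit size. Bisection on $\gamma$ finishes the proof. □

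There is no analogue for $e\ge3$ unless NP has randomized polynomial-time algorithms, because minimizing a single cubic form on the sphere is NP-hard [18].

## 4. Conclusion

An analytic function of a few polynomials of degree at most $e$ reveals them, in the sense of Theorems 2.5 and 2.7, through its derivatives of order at most $e$ along a small random slice. The gradient test for hidden linear forms thus extends to every degree, without any nondegeneracy hypothesis. For polynomials and fixed $m$ and $e$, it becomes a polynomial-time decision and recovery procedure.

Two limitations remain. The bound on $K(m,e)$ comes from a termination argument and is very large, so polynomial dependence on $m$ is proved for finding $N$ forms but not for finding exactly $m$. Also, all our statements assume exact data, and we have not studied stability under noise.

## 5. Appendix

### 5.1. Proof of Theorem 2.7

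A *list* is a finite sequence of forms, each with an assigned degree in $[e]$. For a form $p$ of degree $j$, let $\nu(p)$ be the least number of forms of degrees in $\{1,\ldots,j-1\}$ that generate an algebra containing $p$. Thus $\nu(0)=0$, and $\nu(p)=\infty$ for a nonzero linear form. An *$R$-relation* in a list is a linear combination $p$ of members of equal degree, with coefficients not all zero, such that $\nu(p)\le R$.

**Lemma 5.1.** *A list $\mathbf g$ of $M$ forms with no $Me$-relation is algebraically independent.*

*Proof.* Otherwise, let $\Psi\ne0$ have least degree with $\Psi(\mathbf g)=0$. Let $j$ be the largest degree of a member $g_i$ whose variable occurs in $\Psi$. For such an $i$, minimality gives a point $\mathbf x$ with $\partial_i\Psi(\mathbf g(\mathbf x))\ne0$.

Apply (2.1) to the zero function $\Psi(\mathbf g)$ at $\mathbf x$, in degree $j$. The terms with $p=1$ add up to

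$$\sum_{\deg g_i=j}\partial_i\Psi(\mathbf g(\mathbf x))\,g_i .$$

The remaining terms are polynomials in the at most $M(j-1)$ forms $T_lg_i(\mathbf x)$ with $l<j$. The displayed sum is therefore an $Me$-relation. □

**Lemma 5.2.** *Let $b:\mathbb N\to\mathbb N$ be computable. Consider a process on lists in which each step deletes one member and inserts at most $b(M)$ forms of smaller degree, where $M$ is the current length. Then the number of steps and all lengths are bounded by a computable function of the initial length, depending only on $e$ and $b$.*

*Proof.* Record the numbers of members of degrees $e,e-1,\ldots,1$. This vector decreases lexicographically at each step and has finitely many possible successors. By König's lemma, the tree of all possible sequences of vectors is finite. It can be explored exhaustively. □

**Lemma 5.3.** *There is a computable function $R:\mathbb N\to\mathbb N$, depending on $m$ and $e$, with the following property. Let $\mathbf g$ be a list of $M$ forms with no $R(M)$-relation, and let $\mathbf p$ be any list of $me$ forms. Then there is an algebra homomorphism $\varphi:\mathbb R[\mathbf g,\mathbf p]\to\mathbb R[\mathbf g]$ that preserves the grading and is the identity on $\mathbb R[\mathbf g]$.*

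*Proof.* Start with $\mathbf g'=\mathbf p$, and write $M'$ for the length of $\mathbf g'$. Suppose that $(\mathbf g,\mathbf g')$ has an $(M+M')e$-relation in which some member of $\mathbf g'$ has a nonzero coefficient. Replace this member by the at most $(M+M')e$ forms of smaller degree that express the relation. The algebra $\mathbb R[\mathbf g,\mathbf g']$ can only grow.

By Lemma 5.2, repeating this step ends with $M'\le L(M)$, for a computable function $L$. Put $R(M):=(M+L(M))e$. The final list $(\mathbf g,\mathbf g')$ has no $(M+M')e$-relation that involves $\mathbf g'$, by construction. It has none within $\mathbf g$, by hypothesis. By Lemma 5.1 it is algebraically independent. Let $\varphi$ fix the members of $\mathbf g$ and send those of $\mathbf g'$ to zero. □

**Lemma 5.4.** *Let $p$ be a form of degree $j\in\{2,\ldots,e\}$ with $\nu(p)\le R$, where $R\ge1$. Consider tuples of $Re+2$ vectors of $\mathbb R^n$. Outside the zero set of a nonzero polynomial, of degree bounded in terms of $R$ and $e$, the form $p$ is a polynomial in its iterated derivatives of orders $1,\ldots,j-1$ along these vectors.*

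*Proof.* Regard the vectors as a slice $(\mathbf a',\mathbf U')$ with $Re+1$ directions. Apply Lemma 2.3 and Proposition 2.4 to $p$, with $(R,j-1)$ in place of $(m,e)$. Outside the zero set of $\Delta$, the form $p=T_jp(\mathbf a')$ is a polynomial in the forms $T_ip(\mathbf z)$, where $1\le i<j$ and $\mathbf z$ lies on the slice. By homogeneity, $T_ip(\mathbf z)=\partial_{\mathbf z}^{j-i}p/(j-i)!$. Since $\mathbf z$ is a linear combination of the given vectors, the claim follows. □

*Proof of Theorem 2.7.* Let $R$ be as in Lemma 5.3. Start with the list $\mathbf g=(v_1,\ldots,v_M)$. As long as the current list, of length $M$, has an $R(M)$-relation $p$, do the following.

1. Delete a member that has a nonzero coefficient in $p$.
2. If $p\ne0$, take $R(M)e+2$ unused vectors $\mathbf y_i$, and insert the iterated derivatives of $p$ described in Lemma 5.4.

At most $\binom{R(M)e+2+e}e$ forms are inserted in one step. By Lemma 5.2, the number of vectors used is bounded by a computable $K(m,e)$. Every member of every list lies in $V^+$.

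At each step, $p$ is chosen before the new vectors are examined. The choice can be made by a semialgebraic rule, because $\nu(p)\le R$ is a semialgebraic condition. By Fubini's theorem, for almost all $\mathbf y_1,\ldots,\mathbf y_K$ the conclusion of Lemma 5.4 holds at every step. In that case $\mathbb R[\mathbf g]$ never shrinks. The final list has no $R(M)$-relation and satisfies

$$\mathbb R[V]\subset\mathbb R[\mathbf g]\subset\mathbb R[V^+].$$

Apply Lemma 5.3 to the $me$ forms $T_lq_i(\mathbf a)$, and define

$$\tilde q_i:=q_i(\mathbf a)+\sum_{l=1}^e\varphi\big(T_lq_i(\mathbf a)\big),\qquad i\in[m].$$

These polynomials lie in $\mathbb R[V^+]$ and have degree at most $e$. Moreover $\tilde q(0)=q(\mathbf a)$ and $T_l\tilde q_i(0)=\varphi(T_lq_i(\mathbf a))$. Applying $\varphi$ to (2.1) gives

$$T_j(f\circ\tilde q)(0)=\varphi\big(T_jh(\mathbf a)\big)=T_jh(\mathbf a)\qquad\text{for all }j,$$

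where the second equality follows from (2.3). The real-analytic functions $f\circ\tilde q$ and $h(\mathbf a+\cdot)$ have the same Taylor series at the origin, so they agree on $\mathbb R^n$. □

### 5.2. Proof of Theorem 3.4

All random coordinates are drawn independently and uniformly from $\{1,\ldots,B\}$. By the Schwartz–Zippel lemma, a nonzero polynomial of degree $\delta$ vanishes at such a point with probability at most $\delta/B$.

*Step 1: the sampled forms.* Let $k=me+1$, and draw $\mathbf a,\mathbf U,\mathbf s_1,\ldots,\mathbf s_N$. For each point $\mathbf x=\mathbf a+\mathbf U\mathbf s_i$ and each $\mathbf w\in\mathbb N^n$ with coordinate sum at most $e$, interpolate $\lambda\mapsto h(\mathbf x+\lambda\mathbf w)$ from $d+1$ values. This gives the values $T_jh(\mathbf x)(\mathbf w)$. These $\binom{n+e}e$ points $\mathbf w$ determine every polynomial of degree at most $e$, so we obtain the forms $T_jh(\mathbf x)$ for $j\le e$. Select from them a basis $v$ of their span.

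Suppose that Assumption 2.1 holds. By Proposition 2.4, condition (2.3) fails with probability at most $dke^{k-1}/B$. By the proof of Theorem 2.5(iii), the samples fail to span $V$ with probability at most $deN/B$. It is enough to take $B\ge8d(ke^{k-1}+eN)$, which has bit length polynomial in $m$ and $\log d$. This proves (i).

For (ii), $m$ is fixed and $d=eD$.

*Step 2: their derivatives.* Draw $\mathbf y_1,\ldots,\mathbf y_K$. Compute the list $v^+$ consisting of $v$ and of its iterated derivatives of positive degree along these vectors. Its length is bounded by a constant $M^+$. The proof in §5.1 invokes Lemma 5.4 a bounded number of times. So, if a formulation exists and Step 1 has succeeded, the conclusion of Theorem 2.7 fails with probability $O_{m,e}(1/B)$.

*Step 3: interpolation points.* Let $W$ be the space spanned by $h(\mathbf a+\cdot)$ and by all products of at most $d$ members of $v^+$. Its dimension is at most $J:=\binom{M^++d}d+1$, and its elements have degree at most $ed$. Draw $\mathbf w_1,\ldots,\mathbf w_J$ and evaluate $h(\mathbf a+\mathbf w_l)$.

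As long as a nonzero element of $W$ vanishes at all points drawn so far, the next point lowers the dimension of the space of such elements with probability at least $1-ed/B$. Hence, except with probability $Jed/B$, evaluation at the $J$ points is injective on $W$. A value of $B$ polynomial in $d$ makes the total failure probability of Steps 1–3 at most $1/4$.

*Step 4: a search in fixed dimension.* Write each of $m$ unknown polynomials as a linear combination of those monomials in $v^+$ that have degree at most $e$ in $\mathbf w$. Call the resulting map $q_{\mathbf z}$. The vector $\mathbf z$ of coefficients has bounded length. Put

$$\mathbf A(\mathbf z):=\big(q_{\mathbf z}(\mathbf w_l)^\gamma\big)_{l\in[J],\,|\gamma|\le D},\qquad \mathbf h:=\big(h(\mathbf a+\mathbf w_l)\big)_{l\in[J]} .$$

We look for a real $\mathbf z$ such that the linear system $\mathbf A(\mathbf z)\,\mathbf f=\mathbf h$ is solvable. Equivalently, $\mathbf A(\mathbf z)$ and $(\mathbf A(\mathbf z),\mathbf h)$ must have the same rank.

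The rank of a real matrix $\mathbf C$ is determined by which coefficients of the characteristic polynomial of $\mathbf C^T\mathbf C$ vanish. For our two matrices, these coefficients are polynomials in a bounded number of variables. Their number, degrees and bit sizes are polynomial in $n,D,\tau$, and they can be computed by interpolation. In a fixed number of variables, one can compute in polynomial time a real algebraic point for every realizable sign condition of a family of polynomials [2, Chapter 13]. So we can find a suitable $\mathbf z$ or report that none exists. In the first case, Cramer's rule gives a solution $\mathbf f$ over $\mathbb Q(\mathbf z)$, which we read as the coefficient vector of a polynomial $f$ of degree at most $D$.

Assume that no failure has occurred in Steps 1–3. If a solution is found, then $f\circ q_{\mathbf z}-h(\mathbf a+\cdot)$ lies in $W$ and vanishes at every $\mathbf w_l$. It is therefore zero, and $h(\mathbf x)=f(q_{\mathbf z}(\mathbf x-\mathbf a))$ is a formulation (1.1). Conversely, if a formulation with $\deg f\le D$ exists, then Theorem 2.7 provides a suitable $\mathbf z$. This proves (ii). □
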